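# Optimal Approximation for Safe Subgame Resolving of Correlated Equilibria in Games with Chance

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgame resolving lets a mediator improve a blueprint during play, and it is *safe* if no recommendation becomes more exploitable. Ling and Fang developed it for the Extensive Form Correlated Equilibrium (EFCE) in two-player games without chance. With chance, the best safe refinement is NP-hard to find. We ask what share of its welfare gain an efficient and exactly safe resolver can collect. Consider a blueprint with independent play, and let $p_i$ be the probability of player $i$'s rarest line of play inside the subgame. The answer is $\Theta(p_1p_2)$, whatever the number of chance outcomes and whatever precedes the subgame. We (i) reduce safe resolving, with almost no loss, to an unconstrained common-payoff problem, (ii) obtain a share $\Omega(p_1p_2)$ from Grothendieck's inequality, and (iii) show under the Unique Games Conjecture that this is optimal up to an absolute constant for every pair of decision trees and every fully mixed blueprint on them. With three players, no constant share is possible unless NP = RP.

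## 1 Introduction

A mediator can often raise the welfare of self-interested players by correlating their actions. In sequential games this is captured by the EFCE (von Stengel and Forges 2008). For two players without chance, an optimal EFCE is the solution of a polynomial-size linear program (LP). A single private deal of cards makes the problem NP-hard. Approximation is also difficult, because rounding a relaxation usually breaks the incentive constraints.

Ling and Fang (2022) proposed to start from a *blueprint* and refine it in the subgame that play reaches. They require that no recommendation become more exploitable, and they maximize welfare subject to that requirement. Their algorithms rely on the absence of chance. Their definition, however, has a useful feature in every game: the constraints are convex, and the blueprint is a known point that satisfies them. Going part of the way from the blueprint toward a safe refinement is therefore safe. This suggests a question. *In games with chance, what share of the best safe welfare gain can be obtained in polynomial time, with no loss of safety?*

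We determine this share up to an absolute constant. First, we show that the original definition of a refinement must be strengthened under chance, since refinements of different subgames can be incompatible. Second, we show that any approximation algorithm for beating the blueprint in a common-payoff problem yields an exactly safe online resolver with essentially the same ratio. Third, we prove that this ratio is $\Theta(p_1p_2)$, where the hardness half assumes the Unique Games Conjecture. For example, if each player makes $d$ uniform choices among $b$ actions inside the subgame, the best share is $\Theta(b^{-2d})$, however many deals there are. We know of no earlier polynomial-time, size-independent welfare guarantee of this kind for exact EFCE constraints under arbitrary chance.

## 2 Background and Related Work

Let $\mathcal G$ be a two-player extensive-form game with perfect recall, chance moves and rational data. We multiply each payoff $u_i(\ell)$ by the probability that chance plays toward the leaf $\ell$. A *sequence* of player $P_i$ is either $\varnothing$ or a pair $(I,a)$ of an information set (infoset) and an action. We write $\sigma(I)$ for the parent sequence of $I$, $\sigma_i(\ell)$ for the last sequence of $P_i$ before $\ell$, and $\preceq$ for the prefix order.

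**Sequence-form strategies.** A strategy is a vector $s\ge0$ with $s[\varnothing]=1$ that satisfies the flow constraints $\sum_a s[(I,a)]=s[\sigma(I)]$. Pure strategies are the 0/1 solutions.

### Extensive-Form Correlated Equilibria

The mediator draws a pure profile $(s_1,s_2)$ without seeing chance's moves, and reveals each action when its infoset is reached. The *correlation plan* is $\xi=\mathbb E[s_1s_2^\top]$. Only its *relevant* entries matter. These are the pairs in which one sequence is empty or the two infosets meet a common path from the root.

The social welfare is the linear function
$$g\cdot\xi=\sum_\ell (u_1+u_2)(\ell)\,\xi[\sigma_1(\ell),\sigma_2(\ell)].$$
The *exploitability* of a trigger sequence $\sigma^!=(I,a)$ of $P_1$ is
$$\delta^*(\xi;\sigma^!)=\max_y\sum_{\ell\text{ below }I}u_1(\ell)\,y[\sigma_1(\ell)]\,\xi[\sigma^!,\sigma_2(\ell)]-\sum_{\ell:\,\sigma_1(\ell)\succeq\sigma^!}u_1(\ell)\,\xi[\sigma_1(\ell),\sigma_2(\ell)].$$
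Here $y$ ranges over continuation strategies from $I$ that avoid $a$. The definition for $P_2$ is symmetric. A plan is an EFCE if no exploitability is positive.

This formula defines a convex function on all matrices. By LP duality, an upper bound on it is a polynomial-size linear system with auxiliary variables.

### Subgames

A *subgame* is a set of nodes closed under descendants and infosets. We fix disjoint subgames $H_1,\dots,H_J$ and call the rest of the game the *trunk*. The empty sequence counts as a trunk sequence.

The blueprint is a pair of behavior strategies $\pi=(\pi_1,\pi_2)$ with sequence forms $x_1,x_2$, so its plan is $\xi_0=x_1x_2^\top$. We assume that $\pi$ is fully mixed inside the subgames, as in all the experiments of Ling and Fang. It may be arbitrary on the trunk.

**Definition 1** (Safety; Ling and Fang 2022). Put $\bar\delta(\sigma^!)=\max(0,\delta^*(\xi_0;\sigma^!))$. A plan $\xi$ is *safe* if $\delta^*(\xi;\sigma^!)\le\bar\delta(\sigma^!)$ for all $\sigma^!$. It is *fully safe* if also $g\cdot\xi\ge g\cdot\xi_0$.

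**Optimal correlation and resolving.** Some EFCE can always be found efficiently (Huang and von Stengel 2008), but with no welfare guarantee. An optimal one can be found efficiently in triangle-free games, which allow public chance (Farina and Sandholm 2020). For general games, Zhang et al. (2022) give an algorithm that is exponential in the number of private states per public state. Safe resolving originated in zero-sum games (Burch, Johanson, and Bowling 2014; Brown and Sandholm 2017). Li and Huang (2026) give conditional safety certificates for uncorrelated multiplayer resolving.

**Advantage over a random assignment.** Our objective generalizes the advantage studied by Håstad and Venkatesh (2004). For two-player XOR games, Alon and Naor (2006) approximate it through Grothendieck's inequality, and Raghavendra and Steurer (2009) prove tight conditional hardness. Håstad (2008) beats the random assignment for two-variable constraints over larger domains. These results concern a single choice per variable, a uniform baseline and no incentive constraints.

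**Borrowed techniques.** Running the ellipsoid method with an approximation algorithm as its oracle follows Carr and Vempala (2002). Lavi and Swamy (2011) used that method to preserve incentives under scaling. Hiding the realized state among samples appears in Hartline, Kleinberg, and Malekian (2011). The closest use is by Dughmi and Xu (2016), whose sampled persuasion LP relaxes the incentive constraints by $\varepsilon$. We show that a mixed blueprint makes this relaxation unnecessary.

## 3 Subgame Resolving for EFCE with Chance

Ling and Fang call a plan a refinement if it agrees with $\xi_0$ on the relevant pairs of trunk sequences. Without chance, refinements of different subgames can be combined freely. With chance this fails badly.

**Proposition 1** (Refinements need not combine). *For every power of two $n$, there is a common-payoff game with $n$ subgames and a uniform blueprint with the following properties. Each subgame has a refinement with conditional payoff $1$. Every correlation plan has expected payoff at most $1/\sqrt n$.*

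*Proof.* Chance privately shows $P_1$ a uniform index $k\in[n]$, and $P_1$ privately picks a sign $a_k$. Chance then announces a uniform row $c$ of an $n\times n$ Hadamard matrix, which starts subgame $c$. Finally $P_2$ picks a sign $b_c$, and both players receive $c_ka_kb_c$.

For a given $c$, draw $b_c$ uniformly and set $a_k=c_kb_c$ for all $k$. Each $a_k$ is uniform, so the trunk entries are those of the blueprint, and the payoff in subgame $c$ is $1$. However, every pure profile earns at most $\mathbb E_c|\langle c,a\rangle|/n\le1/\sqrt n$, because $\mathbb E_c\langle c,a\rangle^2=n$. ∎

The trunk entries do not determine the joint law of the trunk recommendations. An online mediator has already committed to that law when a subgame begins, and the next definition respects this.

**Refinements as kernels.** The mediator draws an action at each trunk infoset independently from $\pi$. Fix a subgame $H$. Let $\Sigma_i$ consist of $\varnothing$ and the sequences of $P_i$ at infosets that lie in $H$ or meet a path to $H$. Let $t$ denote the draws at the trunk infosets among these, and let $\Pi$ be the law of $t$. A *local profile* $z$ specifies an action at each infoset of $H$. Together, $t$ and $z$ give pure strategies $s_i(t,z)$ on $\Sigma_i$.

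**Definition 2** (Kernel and increment). A *kernel* $Q$ maps each $t$ to a distribution over local profiles. Its *increment* is
$$D(Q)=\mathbb E_{t\sim\Pi,\;z\sim Q(t)}\big[s_1(t,z)\,s_2(t,z)^\top\big]-x_1x_2^\top\in\mathbb R^{\Sigma_1\times\Sigma_2}.$$
A *resolver* is a randomized algorithm that receives $t$ when $H$ is entered and outputs $z$.

Dependence on the other trunk draws would add nothing, since they are independent of $t$ and can be averaged out. Kernels always combine, because they share one trunk draw. A relevant pair never involves two subgames. So if we extend the increments $D_j$ by zero, the resulting plan equals $\xi_0+\sum_jD_j$ on all relevant pairs.

**Safe refining algorithms.** We enforce safety by confining the increment to a *constraint set*
$$C=\{D:\ AD+Bv\le b\ \text{ for some }v\},\qquad 0\in C.$$
The value bounds of Ling and Fang have this form. For a self-contained choice, take weights $\omega_j>0$ that sum to one, and let $C_j$ require
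$$\delta^*(\xi_0+D;\sigma^!)\le\bar\delta(\sigma^!)\ \text{ for }\sigma^!\text{ in }H_j,\qquad \delta^*(\xi_0+D/\omega_j;\sigma^!)\le\bar\delta(\sigma^!)\ \text{ for trunk }\sigma^!.$$
Suppose that $D_j\in C_j$ for every $j$. Triggers in $H_j$ are safe because only $D_j$ affects them. Trunk triggers are safe by convexity, since $\xi_0+\sum_jD_j=\sum_j\omega_j(\xi_0+D_j/\omega_j)$.

**Definition 3** (Share). Let $\mathrm{OPT}(C)=\max\{g\cdot D(Q):D(Q)\in C\}$. A resolver has *share* $\alpha$ if its increment $D$ lies in $C$ and $g\cdot D\ge\alpha\,\mathrm{OPT}(C)$.

**Definition 4** (Rarity). For a sequence $\sigma$ of $P_i$ in $H$, let $\check x_i[\sigma]$ be the product of the blueprint probabilities of those actions of $\sigma$ that are taken inside $H$. Put $\check x_i[\varnothing]=1$. The *rarity* of $P_i$ is $p_i=\min_\sigma\check x_i[\sigma]$.

**Theorem 1** (Safe resolving with chance). *There are an absolute constant $c>0$ and a resolver with share $c\,p_1p_2$ for every subgame and every constraint set. Its running time is polynomial in $|\Sigma_1|+|\Sigma_2|$, the bit sizes of $\pi$, $g$ and $C$, and $1/(p_1p_2)$.*

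We assume access to coins of rational bias. Membership in $C$ is exact, and no constraint needs to have slack. The theorem can be used in three ways.

1. **One subgame at a time.** With the sets $C_j$, the mediator optimizes only in the subgame it reaches. It is fully safe and has the stated share of $\mathrm{OPT}(C_j)$.
2. **Against every online mediator.** Let $H$ be the union of the subgames, and let $C$ consist of all safety constraints. The share is then measured against the best safe family of kernels.
3. **Offline.** If $\pi$ is fully mixed everywhere, let $H$ be the whole game, with rarities measured from the root. When $\pi$ is a Nash equilibrium, we get an exact EFCE that closes an $\Omega(p_1p_2)$ fraction of the welfare gap to the optimal EFCE. Adding equalities on trunk entries to $C$ gives the same share against the complete refinements of Ling and Fang.

## 4 Safe Subgame Resolving Using a Sampled LP

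We first remove the trunk and the incentive constraints from the problem. Let $Z_i$ be the sequence-form polytope of $P_i$ inside $H$, where the player's first infosets in $H$ are given the parent $\varnothing$. Then $\check x_i\in Z_i$.

**Definition 5** (Team problem). Given a rational matrix $U$, find pure $z_i\in Z_i$ that maximize $z_1^\top Uz_2-\check x_1^\top U\check x_2$.

**Theorem 2** (Reduction to the team problem). *Suppose the team problem has a deterministic polynomial-time $\alpha$-approximation. For every $\varepsilon\in(0,1)$, there is a resolver with share $(1-\varepsilon)^3\alpha$. Its running time is polynomial in $1/\varepsilon$ and the parameters of Theorem 1.*

**Sampling trunk recommendations.** Let $S$ be the set of pairs $(\tau_1,\tau_2)$ of trunk sequences in $\Sigma_1\times\Sigma_2$ with $x_1[\tau_1]x_2[\tau_2]>0$, and put $m=|S|$. Define a law $\nu$ as follows. Pick a pair in $S$ uniformly, force its actions, and draw all other trunk actions from $\pi$. Writing $t_i[\tau]$ for the indicator that $t$ plays $\tau$, the density of $\nu$ with respect to $\Pi$ is
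$$h(t)=\frac1m\sum_{(\tau_1,\tau_2)\in S}\frac{t_1[\tau_1]\,t_2[\tau_2]}{x_1[\tau_1]\,x_2[\tau_2]}\ \ge\ \frac1m .$$
Sampling from $\nu$ ensures that rare trunk lines are represented.

Let $\bar x_i(t)$ be the strategy that follows $t$ on the trunk and $\pi_i$ in $H$. Put
$$\Delta(t,z)=s_1(t,z)s_2(t,z)^\top-\bar x_1(t)\bar x_2(t)^\top,$$
and write $\Delta(t,q)$ for its mean under $z\sim q$. Then $D(Q)=\mathbb E_{t\sim\Pi}\,\Delta(t,Q(t))$, and $\Delta(t,\pi)=0$ for every $t$. A list $t^1,\dots,t^N$ defines the polytope
$$K_N=\Big\{\frac1N\sum_{n=1}^N\frac{\Delta(t^n,q^n)}{h(t^n)}:\ q^1,\dots,q^N\text{ distributions over local profiles}\Big\}.$$

> **Algorithm 1: Resolving with a sampled LP**
>
> **Input:** subgame $H$, blueprint $\pi$, constraint set $C$, realized trunk draw $t$.
> 1. Pick $n^*\in[N]$ uniformly and set $t^{n^*}=t$. Draw the other $t^n$ independently from $\nu$.
> 2. Using only the list, and not $n^*$, find $q^1,\dots,q^N$ whose point $\hat D\in K_N$ lies in $C$ and approximately maximizes $g\cdot\hat D$.
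> 3. Draw $z\sim q^{n^*}$ and recommend according to $z$.

Step 2 is always feasible, since $0\in K_N\cap C$. Appendix B implements it deterministically with the ellipsoid method.

**Safety.** Change the law of the realized draw from $\Pi$ to $\nu$. The increment of Algorithm 1 is then
$$D=\frac1N\sum_{n}\mathbb E_{\,t^n\sim\Pi,\ \text{others}\sim\nu}\big[\Delta(t^n,q^n)\big]=\mathbb E_{\nu^N}\big[\hat D\big].\tag{1}$$
Since $\hat D\in C$ for every list, $D\in C$ for every value of $N$.

**Welfare.** The empirical version of an optimal kernel usually violates the constraints slightly. Because the blueprint is mixed, it can be tilted in every direction in which sampling error can occur. Spending probability $\varepsilon$ on such tilts cancels the error exactly. With high probability, $K_N$ therefore contains $1-\varepsilon$ times the true optimal increment. Appendix B gives the proof.

**Consequences and extensions.** If only one player moves in $H$, the team problem is a best-response computation. Theorem 2 then gives share $1-\varepsilon$, although optimal EFCE remains NP-hard in such games.

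Theorems 1 and 2 also hold for correlated blueprints given as explicit mixtures of independent profiles, each fully mixed in $H$. The rarity is then the minimum over the components (Appendix B). If the blueprint omits some actions in $H$, we can delete them from $Z_i$ while keeping them as deviations. The guarantee then holds against kernels that also omit them.

## 5 Subgame Resolving with Grothendieck's Inequality

For a matrix $M$, let $\|M\|_{\infty\to1}$ be the maximum of $u^\top Mv$ over vectors with entries in $[-1,1]$. Alon and Naor (2006) give a deterministic polynomial-time algorithm that finds sign vectors with $u^\top Mv\ge c_0\|M\|_{\infty\to1}$, for an absolute constant $c_0\in(0,1]$.

**Theorem 3** (Team problem on decision trees). *The team problem has a deterministic polynomial-time approximation with ratio $c_0p_1p_2/12$.*

To apply their algorithm, we compare a sequence-form polytope with the image of a cube. Appendix C constructs a matrix $E_i$ such that
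$$\check x_i+\tfrac{p_i}{2}\,E_i[-1,1]^{d_i}\ \subseteq\ Z_i\ \subseteq\ \check x_i+E_i[-1,1]^{d_i},\tag{2}$$
where $d_i$ is the number of nonempty sequences of $P_i$ in $H$. The columns of $E_i$ shift probability toward one action and continue *uniformly* afterward, even when the blueprint is not uniform. With this choice the perturbations along a path telescope, so (2) has no additional factor for depth.

Theorem 1 follows from Theorem 3 and Theorem 2 with $\varepsilon=1/2$.

## 6 Hardness

The share in Theorem 1 is optimal for each decision structure separately. Fix two one-player decision trees $T_1,T_2$, which may contain observations. Fix fully mixed strategies on them with rarities $p_1,p_2<1$. A *$(T_1,T_2)$-game* is one in which each player receives a private signal and then plays a private copy of $T_i$. The blueprint uses the fixed strategy in every copy, and the whole game is one subgame.

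**Theorem 4** (Matching hardness). *Assume the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$. No polynomial-time resolver obtains a $15\,p_1p_2$ fraction of the best safe gain in all $(T_1,T_2)$-games. This holds even for common payoffs, and even if the resolver is allowed to be unsafe.*

The conjecture is due to Khot (2002). A proof has been announced (OpenAI 2026), but we keep it as a hypothesis. Our reduction uses the composition scheme of Khot et al. (2007). As in Khot and O'Donnell (2009) and Raghavendra and Steurer (2009), the test is an operator with signed entries.

The restriction to two players is also necessary.

**Proposition 2** (Three players). *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time resolver has a constant share in three-player games with chance. This holds even if each player makes one binary choice and the blueprint is uniform.*

## 7 Conclusion

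In two-player games with chance, an exactly safe resolver can efficiently collect a share $\Omega(p_1p_2)$ of the best safe gain. Under the Unique Games Conjecture, this order is optimal. The share depends only on how thoroughly the blueprint mixes inside the subgame, so it is largest for late subgames with few remaining decisions.

Our results are theoretical. The sample size and the use of the ellipsoid method make Algorithm 1 impractical as stated. A regret-minimization version that keeps safety exact is a natural next step.

## References

Alon, N.; and Naor, A. 2006. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35(4).

Brown, N.; and Sandholm, T. 2017. Safe and nested subgame solving for imperfect-information games. *NeurIPS*.

Burch, N.; Johanson, M.; and Bowling, M. 2014. Solving imperfect information games using decomposition. *AAAI*.

Carr, R.; and Vempala, S. 2002. Randomized metarounding. *Random Struct. Algorithms* 20(3).

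Dinur, I.; Mossel, E.; and Regev, O. 2009. Conditional hardness for approximate coloring. *SIAM J. Comput.* 39(3). Numbering follows arXiv:cs/0504062.

Dughmi, S.; and Xu, H. 2016. Algorithmic Bayesian persuasion. *STOC*.

Farina, G.; and Sandholm, T. 2020. Polynomial-time computation of optimal correlated equilibria in two-player extensive-form games with public chance moves and beyond. arXiv:2009.04336.

Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hartline, J.; Kleinberg, R.; and Malekian, A. 2011. Bayesian incentive compatibility via matchings. *SODA*.

Håstad, J. 2001. Some optimal inapproximability results. *J. ACM* 48(4).

Håstad, J. 2008. Every 2-CSP allows nontrivial approximation. *Comput. Complexity* 17(4).

Håstad, J.; and Venkatesh, S. 2004. On the advantage over a random assignment. *Random Struct. Algorithms* 25(2).

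Huang, W.; and von Stengel, B. 2008. Computing an extensive-form correlated equilibrium in polynomial time. *WINE*.

Kakade, S.; and Langford, J. 2002. Approximately optimal approximate reinforcement learning. *ICML*.

Khot, S. 2002. On the power of unique 2-prover 1-round games. *STOC*.

Khot, S.; Kindler, G.; Mossel, E.; and O'Donnell, R. 2007. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* 37(1).

Khot, S.; and O'Donnell, R. 2009. SDP gaps and UGC-hardness for Max-Cut-Gain. *Theory of Computing* 5.

Lavi, R.; and Swamy, C. 2011. Truthful and near-optimal mechanism design via linear programming. *J. ACM* 58(6).

Li, B.; and Huang, L. 2026. Safe subgame resolving in multiplayer games. arXiv:2611.25981.

Ling, C. K.; and Fang, F. 2022. Safe subgame resolving for extensive form correlated equilibrium. *AAAI*. arXiv:2212.14317.

Mossel, E.; O'Donnell, R.; and Oleszkiewicz, K. 2010. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171(1).

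OpenAI. 2026. The Unique Games Theorem. Preprint, github.com/openai/math.

Raghavendra, P.; and Steurer, D. 2009. Towards computing the Grothendieck constant. *SODA*.

von Stengel, B.; and Forges, F. 2008. Extensive-form correlated equilibrium: definition and computational complexity. *Math. Oper. Res.* 33(4).

Zhang, B. H.; Farina, G.; Celli, A.; and Sandholm, T. 2022. Optimal correlated equilibria in general-sum extensive-form games: fixed-parameter algorithms, hardness, and two-sided column-generation. arXiv:2203.07181.

## Appendix A: Expanding a Strategy Around a Reference Strategy

Fix one player and any behavior strategy $\pi$ with sequence form $x$. For $\sigma'\succeq\sigma$, let $\phi_\sigma[\sigma']$ be the product of the $\pi$-probabilities of the actions of $\sigma'$ that come strictly after $\sigma$. All other entries of $\phi_\sigma$ are zero. Define
$$e_\varnothing=\phi_\varnothing=x,\qquad e_{(I,a)}=\phi_{(I,a)}-\sum_{a'}\pi(a'|I)\,\phi_{(I,a')}.$$
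Part (b) below is a vector form of the performance difference lemma of Kakade and Langford (2002).

**Lemma 1.**

(a) *At each infoset, $\sum_a\pi(a|I)\,e_{(I,a)}=0$. Each $e_{(I,a)}$ satisfies the flow constraints and vanishes at $\varnothing$.*

(b) *Every sequence-form strategy satisfies $s=\sum_\sigma s[\sigma]\,e_\sigma$.*

(c) *Draw an action at each infoset independently from $\pi$, giving a pure strategy $s$. Put $\chi_\varnothing=1$ and $\chi_{(I,a)}=\mathbf 1[a\text{ is drawn at }I]-\pi(a|I)$. Then $\mathbb E[\chi_\sigma s]=x[\sigma]\,e_\sigma$.*

*Proof.* (a) The first claim is immediate. The vector $\phi_{(I,a)}$ vanishes at $\varnothing$ and satisfies every flow constraint except the one at $I$, where it has excess one. These excesses cancel in $e_{(I,a)}$.

(b) The unit vector at $\sigma$ equals
$$\phi_\sigma-\sum_{I:\,\sigma(I)=\sigma}\ \sum_a\pi(a|I)\,\phi_{(I,a)}.$$
Multiply by $s[\sigma]$, sum over $\sigma$, and substitute $s[\sigma(I)]=\sum_as[(I,a)]$ in the subtracted terms.

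(c) The case $\sigma=\varnothing$ is clear. For $\sigma=(I,a)$,
$$\mathbb E[\chi_\sigma s]=\pi(a|I)\big(\mathbb E[s\mid a\text{ is drawn at }I]-\mathbb E[s]\big)=\pi(a|I)\,x[\sigma(I)]\,e_\sigma.\qquad∎$$

## Appendix B: Proof of Theorem 2

Put $p=p_1p_2$. Let $\Omega$ be the set of pairs $\boldsymbol\sigma=(\sigma_1,\sigma_2)\in\Sigma_1\times\Sigma_2$ that have $x_1[\sigma_1]x_2[\sigma_2]>0$ and at least one member in $H$. If $\Omega$ is empty, nobody moves in $H$ and there is nothing to prove. Otherwise take
$$N\ge 2\Big(\frac{|\Omega|\,m}{p\,\varepsilon}\Big)^2\ln\frac{6|\Omega|^2}{\varepsilon}.$$

### Showing that the sampled polytope contains a scaled optimum

**Lemma 2.** *Fix a kernel $Q^*$ with increment $D^*$. If $t^1,\dots,t^N$ are independent with law $\nu$, then $(1-\varepsilon)D^*\in K_N$ with probability at least $1-\varepsilon$.*

*Proof.* Use the vectors of Appendix A, built from the blueprint on $\Sigma_1$ and $\Sigma_2$. Define
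$$G_{\boldsymbol\sigma}=x_1[\sigma_1]\,x_2[\sigma_2]\;e_{\sigma_1}e_{\sigma_2}^\top,\qquad \mathcal B=\operatorname{conv}\{\pm G_{\boldsymbol\sigma}:\boldsymbol\sigma\in\Omega\}.$$

*Step 1: each $\pm G_{\boldsymbol\sigma}$ is an increment.* Let $\pi(z)$ be the probability of $z$ under independent blueprint draws, and set
$$Q^\pm_{\boldsymbol\sigma}(z\mid t)=\pi(z)\,(1\pm\chi_{\sigma_1}\chi_{\sigma_2}).$$
This is nonnegative because $|\chi_\sigma|\le1$. One of the two factors belongs to an infoset in $H$. That factor has mean zero and is independent of $t$ and of the other factor, so $Q^\pm_{\boldsymbol\sigma}(\cdot\mid t)$ has total mass one. By Lemma 1(c) and the independence of the two players' draws, the increment is $\pm G_{\boldsymbol\sigma}$.

*Step 2: the coefficients are bounded.* By Lemma 1(b) and 1(a), $\bar x_i(t)=\sum_\tau t_i[\tau]e_\tau$, where $\tau$ ranges over trunk sequences. Expanding $s_1$ and $s_2$ by Lemma 1(b) as well gives
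$$\frac{\Delta(t,z)}{h(t)}=\sum_{\boldsymbol\sigma\in\Omega}c_{\boldsymbol\sigma}(t,z)\,G_{\boldsymbol\sigma},\qquad c_{\boldsymbol\sigma}(t,z)=\frac{s_1[\sigma_1]\,s_2[\sigma_2]}{h(t)\,x_1[\sigma_1]\,x_2[\sigma_2]}.$$
Sequences of blueprint probability zero contribute nothing, because they contain a trunk action that is never drawn.

Let $\tau_i$ be the longest trunk prefix of $\sigma_i$. If the numerator is nonzero, then $h(t)\ge1/(m\,x_1[\tau_1]x_2[\tau_2])$. Also $x_i[\sigma_i]\ge p_i\,x_i[\tau_i]$. Hence $0\le c_{\boldsymbol\sigma}\le m/p$.

*Step 3: concentration.* For a kernel $Q$, put
$$D_N(Q)=\frac1N\sum_n\frac{\Delta(t^n,Q(t^n))}{h(t^n)}\in K_N.$$
Its expectation is $D(Q)$. Apply Hoeffding's inequality with tolerance $\varepsilon/(2|\Omega|)$ to each coefficient, for $Q^*$ and for the $2|\Omega|$ kernels of Step 1. There are at most $3|\Omega|^2$ estimates, and each fails with probability at most $\varepsilon/(3|\Omega|^2)$. So with probability at least $1-\varepsilon$, all these kernels satisfy
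$$D_N(Q)-D(Q)\in\tfrac\varepsilon2\,\mathcal B.\tag{3}$$

*Step 4: cancelling the error.* Assume (3). Any linear functional $w$ attains its maximum over $\mathcal B$ at some $\pm G_{\boldsymbol\sigma}$. Applying (3) to the corresponding kernel gives $\max_{K_N}w\ge(1-\varepsilon/2)\max_{\mathcal B}w$. Since $K_N$ is closed and convex, $\frac12\mathcal B\subseteq K_N$. Now write
$$(1-\varepsilon)D^*=(1-\varepsilon)\,D_N(Q^*)+\varepsilon\Big[\tfrac{1-\varepsilon}{\varepsilon}\big(D^*-D_N(Q^*)\big)\Big].$$
By (3), the bracket lies in $\frac12\mathcal B$. The right side is thus a convex combination of two points of $K_N$. ∎

### Solving the sampled LP

**Lemma 3.** *Let $\mathrm{OPT}_N=\max_{K_N\cap C}g$. Step 2 of Algorithm 1 can be carried out deterministically in polynomial time, with $\hat D\in C$ and $g\cdot\hat D\ge(1-\varepsilon)\,\alpha\,\mathrm{OPT}_N$.*

*Proof.* For fixed $t$, the strategy $s_i(t,z)$ is a linear function of the local sequence form $z_i$, and the same linear map sends $\check x_i$ to $\bar x_i(t)$. So maximizing $w\cdot\Delta(t,z)$ over $z$ is a team problem.

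Solving these problems approximately for $t^1,\dots,t^N$ gives a point $D_w\in K_N$ with $w\cdot D_w\ge\alpha\max_{K_N}w$. It belongs to the set $V$ of points obtained from $N$ pure local profiles. All points of $V$ have polynomial bit size, and $K_N=\operatorname{conv}V$.

Since $0\in C$, we may translate the auxiliary variables so that $b\ge0$. For $\gamma>0$, consider the following system in $(\lambda,\theta)$:
$$\lambda\ge0,\quad B^\top\lambda=0,\quad\theta\ge0,\quad\theta+\lambda\cdot b\le\gamma,\quad(g-A^\top\lambda)\cdot D\le\theta\ \text{ for all }D\in V.$$
Run the ellipsoid method for rational polyhedra (Grötschel, Lovász, and Schrijver 1988). It finds a point or certifies emptiness with polynomially many separation calls. At a query point, first check the four explicit conditions. If they hold, put $w=g-A^\top\lambda$. Return the constraint of $D_w$ if it is violated, and otherwise accept.

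Suppose a point is accepted. Then every $D\in K_N\cap C$ satisfies
$$g\cdot D=w\cdot D+\lambda\cdot AD\le\theta/\alpha+\lambda\cdot b\le\gamma/\alpha.$$
So when $\gamma<\alpha\,\mathrm{OPT}_N$, no point is accepted. The run then certifies that the explicit conditions and the polynomially many returned constraints are jointly infeasible.

Consider the LP that maximizes $g$ over those convex combinations of $0$ and the returned points that lie in $C$. It is feasible and bounded. Its dual minimizes $\theta+\lambda\cdot b$ subject to the remaining conditions of the subsystem just described. Hence its value exceeds $\gamma$.

The number $\mathrm{OPT}_N$ is either zero or in $[2^{-L},2^L]$ for a polynomially bounded $L$. Try all $\gamma$ in a geometric grid of ratio $1-\varepsilon$, from $2^L$ down to below $\alpha2^{-L}$. Pool the returned points and solve the restricted LP once. If $\mathrm{OPT}_N>0$, some grid value lies in $[(1-\varepsilon)\alpha\,\mathrm{OPT}_N,\ \alpha\,\mathrm{OPT}_N)$, which gives the bound.

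The weights of the solution specify each $q^n$ as a mixture of pure local profiles and the blueprint. ∎

### Completing the proof

Equation (1) shows that the increment $D$ lies in $C$. Let $D^*$ attain $\mathrm{OPT}(C)$. Then $(1-\varepsilon)D^*\in C$, because $C$ is convex and contains $0$. By Lemma 2, $\mathrm{OPT}_N\ge(1-\varepsilon)\mathrm{OPT}(C)$ with probability at least $1-\varepsilon$. Also, $\mathrm{OPT}_N\ge0$ always. Lemma 3 and (1) now give $g\cdot D\ge(1-\varepsilon)^3\alpha\,\mathrm{OPT}(C)$. ∎

**Mixtures of independent profiles.** Make the component index $\kappa$ part of $t$, and index $S$ and $\Omega$ by $\kappa$ as well. Use the vectors $x_i$ and $e_\sigma$ of component $\kappa$, and multiply each product $x_1[\cdot]x_2[\cdot]$ by that component's weight. In Step 1, tilt only when component $\kappa$ was drawn. In $h$ and $c_{\boldsymbol\sigma}$, multiply the numerator by the indicator of that event. The rest of the proof is unchanged.

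## Appendix C: Proof of Theorem 3

Build the vectors of Appendix A on the sequences of $Z_i$, using the *uniform* strategy as the reference. Let $E_i$ be the matrix with columns $e_\sigma$ for $\sigma\ne\varnothing$.

**The right inclusion in (2).** By Lemma 1(b), every $z_i\in Z_i$ satisfies
$$z_i-\check x_i=\sum_{\sigma\ne\varnothing}\big(z_i[\sigma]-\check x_i[\sigma]\big)\,e_\sigma,$$
and the coefficients lie in $[-1,1]$.

**The left inclusion in (2).** Fix a sequence $\sigma'$ that passes through $(I_1,a_1),\dots,(I_d,a_d)$. Let $b_k$ be the number of actions at $I_k$, and put $w_k=\prod_{l>k}1/b_l$ for $0\le k\le d$. Only the columns at these infosets can be nonzero in row $\sigma'$, and
$$e_{(I_k,a)}[\sigma']=\big(\mathbf 1[a=a_k]-1/b_k\big)\,w_k.$$
The absolute sum of the row is therefore
$$\sum_{k=1}^d2\big(1-1/b_k\big)w_k=2\sum_{k=1}^d(w_k-w_{k-1})\le2.$$
Every entry of $\check x_i$ is at least $p_i$, so $\check x_i+\frac{p_i}2E_iu\ge0$ whenever $\|u\|_\infty\le1$. Lemma 1(a) gives the remaining constraints of $Z_i$.

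**The algorithm.** At $(\check x_1+E_1u,\ \check x_2+E_2v)$ the objective equals $r_1\cdot u+r_2\cdot v+u^\top Mv$, where
$$r_1=E_1^\top U\check x_2,\qquad r_2=E_2^\top U^\top\check x_1,\qquad M=E_1^\top UE_2.$$
By the right inclusion, the optimum is at most $\|r_1\|_1+\|r_2\|_1+\|M\|_{\infty\to1}$.

Let $u^\circ,v^\circ$ be the Alon–Naor vectors for $M$. By the left inclusion, each of the following choices of $(u,v)$ is feasible.

- The choice $(\frac{p_1}2\operatorname{sign}r_1,\,0)$ has value $\frac{p_1}2\|r_1\|_1$.
- The choice $(0,\,\frac{p_2}2\operatorname{sign}r_2)$ has value $\frac{p_2}2\|r_2\|_1$.
- The two choices $\pm(\frac{p_1}2u^\circ,\,\frac{p_2}2v^\circ)$ have opposite linear terms. The better one has value at least $\frac{c_0p_1p_2}4\|M\|_{\infty\to1}$.

The best of these achieves a $c_0p_1p_2/12$ fraction of the optimum. Replace the first strategy by a pure best response, and then the second. This does not lower the value. ∎

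## Appendix D: Proof of Theorem 4

### Results used

**Unique games.** An instance is a bipartite graph on $\mathcal V\cup\mathcal W$, regular on $\mathcal V$, with a permutation $\psi_{vw}$ of $[R]$ on each edge. A labeling $L$ satisfies the edge $vw$ if $\psi_{vw}(L(w))=L(v)$. The conjecture says that for each $\eta>0$ there is an $R$ for which the following two cases are NP-hard to distinguish.

- Some labeling satisfies at least a $1-\eta$ fraction of the edges.
- No labeling satisfies more than an $\eta$ fraction.

**Invariance.** Fix an orthonormal basis $\beta_0=1,\beta_1,\beta_2,\beta_3$ of functions on $[4]$ under the uniform measure. Expand $F:[4]^R\to[0,1]$ as $F(X)=\sum_k\hat F_k\prod_r\beta_{k_r}(X_r)$. Let $|k|$ be the number of nonzero coordinates of $k$. For independent standard Gaussians $\Gamma_{r,c}$, define
$$\operatorname{Inf}_r(F)=\sum_{k:\,k_r\ne0}\big(\tfrac34\big)^{|k|}\hat F_k^2,\qquad\tilde F(\Gamma)=\sum_k\big(\tfrac34\big)^{|k|/2}\hat F_k\prod_{r:\,k_r\ne0}\Gamma_{r,k_r}.$$
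We use the invariance principle of Mossel, O'Donnell, and Oleszkiewicz (2010). The following form is Theorem 3.8 of Dinur, Mossel, and Regev (2009), applied to a smoothed function.

> For every $\varepsilon>0$ there is a $\tau>0$, independent of $R$, with the following property. If $\operatorname{Inf}_r(F)<\tau$ for all $r$, then $\tilde F$ is within $\varepsilon$ in $L^2$ of its truncation to $[0,1]$.

Each $\operatorname{Inf}_r$ is convex in $F$ and at most $1$. Moreover, $\sum_r\operatorname{Inf}_r(F)\le\max_dd(3/4)^d\le2$.

### The game

Put $p=p_1p_2$ and $\varepsilon=p/52$. Take $\tau$ from the invariance principle, and set $\eta=\min(10^{-3},\ \varepsilon\tau^2/8)$.

For $a,a'\in[4]$, let $\kappa(a,a')=-5/4$ if $a=a'$ and $7/4$ otherwise. Define
$$(TF)(X)=\mathbb E_Y\Big[F(Y)\prod_r\kappa(X_r,Y_r)\Big],$$
where $Y$ is uniform. On one coordinate, this operator fixes constants and multiplies mean-zero functions by $-3/4$. Hence $T$ multiplies $\hat F_k$ by $(-3/4)^{|k|}$. In particular, it is a contraction in $L^2$.

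Write $X^{vw}=(X_{\psi_{vw}(r)})_{r\in[R]}$. The game runs as follows.

1. Chance picks a uniform $v\in\mathcal V$, independent uniform neighbors $w_1,w_2$ of $v$, and independent uniform $X,Y\in[4]^R$.
2. $P_1$ sees $(w_1,X^{vw_1})$, and $P_2$ sees $(w_2,Y^{vw_2})$.
3. Each player plays a private copy of $T_i$, with chance resolving its observations uniformly.
4. Fix a rarest sequence in each tree. If play passes through both, each player receives $-\prod_r\kappa(X_r,Y_r)$. Otherwise each receives $0$.

The game has polynomial size, since $R$ and the trees are fixed.

A pure strategy of $P_1$ defines functions $f_w:[4]^R\to\{0,1\}$, which indicate the signals after which it plays the rarest sequence. All such families occur, because $p_1<1$. Define $f'_w$ likewise for $P_2$. Put $F_v(X)=\mathbb E_wf_w(X^{vw})$, averaging over the neighbors of $v$, and define $F'_v$ in the same way. Up to a fixed positive factor, the welfare is
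$$\operatorname{val}=-\,\mathbb E_v\langle F_v,TF'_v\rangle\in[-1,1].$$
The blueprint has value $-p$. A profile that maximizes the common payoff is an EFCE, and so it is safe. The best safe gain is therefore $\max\operatorname{val}+p$.

### Completeness

Suppose $L$ satisfies a $1-\eta$ fraction of the edges. Take $f_w(X)=f'_w(X)=\mathbf 1[X_{L(w)}=1]$.

With probability at least $1-2\eta$, both sampled edges are satisfied and the players test the same coordinate. The conditional value is then $-\frac1{16}+\frac34\cdot\frac3{16}=\frac5{64}$. If they test different coordinates, it is $-\frac1{16}$. Hence $\operatorname{val}\ge\frac5{64}-\eta>\frac1{13}$.

### Soundness

Suppose no labeling satisfies more than an $\eta$ fraction of the edges, and fix any pure profile. Let $\zeta$ be the fraction of vertices $v$ with $\operatorname{Inf}_r(F_v)\ge\tau$ for some $r$. Label each such $v$ by one such $r$.

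By convexity, at least a $\tau/2$ fraction of the neighbors $w$ of such a vertex have $\operatorname{Inf}_{\psi_{vw}^{-1}(r)}(f_w)\ge\tau/2$. Each $f_w$ has at most $4/\tau$ coordinates of influence at least $\tau/2$. Label $w$ by a uniformly random one of them, and label all remaining vertices arbitrarily. In expectation this satisfies at least a $\zeta\tau^2/8$ fraction of the edges. So $\zeta\le8\eta/\tau^2\le\varepsilon$. The same argument applies to $F'_v$.

Thus, for all but a $2\varepsilon$ fraction of the vertices $v$, the invariance principle applies to both functions. For these vertices,
$$\langle F_v,TF'_v\rangle=\sum_k\big(-\tfrac34\big)^{|k|}\hat F_{v,k}\,\hat F'_{v,k}=\mathbb E\big[\tilde F_v(\Gamma)\,\tilde F'_v(-\Gamma)\big]\ge-2\varepsilon.$$
For the last step, truncate the two factors one at a time. Each truncation changes the expectation by at most $\varepsilon$, since the other factor has $L^2$ norm at most one. The truncated product is nonnegative.

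Each remaining vertex contributes at most $1$ to the value. Hence $\operatorname{val}\le4\varepsilon=p/13$.

### Distinguishing the two cases

In the completeness case, a resolver that obtains a $15p$ fraction of the gain outputs a profile of expected value at least $-p+15p/13=2p/13$. Values are at most $1$, so the output has value above $p/13$ with probability at least $p/13$. In the soundness case this never happens.

The value of a profile can be computed exactly in polynomial time. A constant number of runs therefore decides the unique games instance with one-sided error, which gives $\mathrm{NP}=\mathrm{RP}$. ∎

## Appendix E: Proof of Proposition 2

Consider systems of equations $y_ay_by_c=\pm1$, each on three distinct sign variables. Håstad (2001) shows that, for every $\eta>0$, it is NP-hard to distinguish systems that are $(1-\eta)$-satisfiable from systems that are at most $(\frac12+\eta)$-satisfiable.

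Let chance pick an equation and deal its variables to the three players in a uniformly random order. Each player chooses a sign. All three receive the product of the chosen signs and the equation's right-hand side.

The expected payoff is a symmetric trilinear form $\Lambda(f_1,f_2,f_3)$ in the players' sign vectors. The uniform blueprint has value $0$, and a maximizer of $\Lambda$ is safe. In the first case, $\max\Lambda\ge1-2\eta$.

In the second case, $\Psi(f)=\Lambda(f,f,f)$ is at most $2\eta$ on sign vectors. Since $\Psi$ is odd and multilinear, $|\Psi|\le2\eta$ on the whole cube. Polarization gives
$$\Lambda(f_1,f_2,f_3)=\frac1{48}\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\,\Psi(\epsilon_1f_1+\epsilon_2f_2+\epsilon_3f_3)\le\frac{8\cdot27\cdot2\eta}{48}=9\eta.$$
For any constant share $\alpha$, choose $\eta$ with $\alpha(1-2\eta)>9\eta$. Sampling from the resolver then separates the two cases, as in Appendix D. ∎
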